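# Nearly extensive sequential memory without a clock or feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedforward chain of $N$ noisy saturating neurons can buffer a sequence for a time of order $N/\log N$ (Toyoizumi, 2012). That estimate assumes that all neurons update in lockstep, which gives the network a perfect clock for free. Here I remove the clock. Binary neurons with gain above one update at independent Poisson times, and the network must report when its input switched, to within $\Delta\le1$ mean update intervals. The lifetime of a uniform chain is then $O(\Delta\sqrt{N\log N})$ for every decoder, provided that the chain is driven at the amplitude of its attractor and each layer is wider than a large constant times $\log N$. I then construct an acyclic network, using inhibitory weights and biases, whose lifetime is $N\Delta^2/(\log N)^{O(1)}$. It delays any binary input whose switches are polylogarithmically far apart, and it is read out by the sign of a sum. No network, even a recurrent one, exceeds $4N\Delta^2$. The construction is therefore optimal up to a fixed, though large, power of $\log N$.

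## 1 Introduction

To remember a rhythm or a spoken phrase, a neural circuit must retain both what happened and when it happened. Theories of sequential memory have mainly addressed the first requirement. Linear networks can have a memory lifetime proportional to their size $N$ (White et al., 2004), whereas saturating neurons confined to their linear range reach only order $\sqrt N$ (Ganguli et al., 2008). Toyoizumi (2012) showed that a feedforward chain with high gain corrects amplitude errors and reaches order $N/\log N$. On the basis of simulations of spiking neurons, he suggested that feedforward propagation and attracting dynamics should give the same behavior in more realistic models.

These estimates were derived in discrete time, where a signal in layer $l$ is exactly $l$ steps old. In continuous time, each layer adds a random delay. An attractor does not remove this error, because a signal that arrives late is still a valid signal. A cascade of $N$ random steps has a relative timing error of order $N^{-1/2}$ at best (Aldous and Shepp, 1987). Related results are known for synfire chains (Obeid et al., 2020) and gene cascades (Hernández et al., 2025). At a fixed temporal resolution, this suggests a return to the $\sqrt N$ lifetime. The usual remedy is a recurrent pacemaker. I know of no earlier construction that overcomes the square-root law with asynchronous binary neurons and no feedback.

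This paper has two results. First, the square-root law does hold, up to a factor $\sqrt{\log N}$, for sufficiently wide uniform chains driven at their attractor amplitude, whatever the decoder. Second, it does not hold for feedforward networks in general. An acyclic network with inhibition and biases can delay a sequence of well-separated switches by a time $L$, with timing error at most $\Delta\le 1$, using $L/\Delta^2$ neurons times a polylogarithmic factor. Every network needs at least $L/(4\Delta^2)$ neurons. The construction lets timing errors accumulate, measures them, and compensates for them at the output.

## 2 Result

We first define the model and state the results. Section 2.2 proves the bound for chains. Sections 2.3–2.5 give the construction.

### 2.1 Defining the memory lifetime in continuous time

I use the binary neurons of Toyoizumi (2012, Sec. 2.2) with the usual asynchronous dynamics (Ginzburg and Sompolinsky, 1994). Neuron $i$ has a state $r_i(t)=\pm1$. At the times of its own Poisson process of rate one, it updates according to

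$$
r_i\leftarrow \operatorname{sgn}(u_i+\sigma\xi),\qquad
u_i=\sum_{j=1}^N w_{ij}r_j+w_{i0}s(t)+b_i,\qquad
\sum_{j=0}^N|w_{ij}|\le1. \tag{1}
$$

Here $\xi$ is a fresh standard Gaussian variable, $b_i$ is a constant bias, and $s(t)=\pm1$ is a piecewise constant input. The bound on the weights is the normalization of the original chain. It prevents the network from removing noise by enlarging its weights. The *noise* means all the update times and Gaussian variables.

The mean outcome of an update is $\mu(u)=\operatorname{erf}(u/\sqrt2\sigma)$. We assume throughout that the gain $g=\mu'(0)$ exceeds one. Then $\mu$ has two attracting fixed points $\pm m$. Constants may depend on $\sigma$.

A network is *feedforward* if its connection graph has no directed cycle, including self-connections. Its trajectory is then determined for all $t\in\mathbb R$ by the input and the noise, so it needs no initialization. A recurrent network may start at time zero from any distribution.

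Let $L\ge2$ and $0<\Delta\le1$. The *step input* is $-1$ before time zero and $+1$ from then on. A network *resolves the lag $L$ to within $\Delta$* if, under this input, some fixed function of its state equals $-1$ at time $L-\Delta$ and $+1$ at time $L+\Delta$, each with probability at least $0.9$. The lifetime is the supremum of these lags. The upper bounds use only this weak requirement, while the construction handles whole sequences.

The first bound is an elementary form of the known uncertainty relations for clocks (Di Terlizzi and Baiesi, 2019; Prech et al., 2024).

**Proposition 1.** *Any network that resolves $L$ to within $\Delta$ has $L\le4N\Delta^2$.*

*Proof.* The number of updates in $[0,t]$ is Poisson with mean $Nt$. Given this number, the law of the state does not depend on $t$. Poisson laws with means $\alpha$ and $\beta$ have Hellinger affinity $e^{-(\sqrt\alpha-\sqrt\beta)^2/2}$, so their total variation distance is at most $|\sqrt\alpha-\sqrt\beta|$. Hence $0.8\le\sqrt{N(L+\Delta)}-\sqrt{N(L-\Delta)}\le\Delta\sqrt{2N/L}$. ∎

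A *uniform chain* has layers of sizes $n_1,\dots,n_K$ and average activities $x_1,\dots,x_K$. Every neuron in layer $l$ receives $u=x_{l-1}$, where $x_0=m\,s(t)$.

**Theorem 2.** *There are constants $C_0$ and $C$ with the following property. If a uniform chain of $N\ge2$ neurons, with all $n_l\ge C_0\log N$, resolves $L$ to within $\Delta$, then*

$$L\le C\Delta\sqrt{N\log N}.$$

**Theorem 3.** *There are constants $q$ and $L_0$ with the following property. Let $L\ge L_0$, $0<\Delta\le1$ and $\Lambda=\lceil\log(L/\Delta)\rceil$. There are a feedforward network with*

$$N\le \frac{L}{\Delta^2}\,\Lambda^q,$$

*a set $O$ of output neurons, and a delay $L'\in[L,L+\Lambda^q]$ such that*

$$\Pr\Big[\operatorname{sgn}\sum_{i\in O}r_i(t)=s(t-L')\Big]\ge1-(\Delta/L)^{10}.$$

*This holds for every input whose switches are at least $\Lambda^q$ apart, and for every $t$ such that $t-L'$ is at distance at least $\Delta$ from all switches.*

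Thus the best feedforward lifetime lies between $N\Delta^2/\lceil\log N\rceil^q$ and $4N\Delta^2$, whenever the former is at least $L_0$.

Both proofs use the following estimate. A *pool* is a set of $n$ neurons with a common input $u(t)$. Its average activity satisfies

$$dx=(\mu(u)-x)\,dt+d\mathcal M, \tag{2}$$

where $\mathcal M$ is a martingale with jumps at most $2/n$ and predictable quadratic variation at most $4/n$ per unit time. Fix $\eta\in(0,1)$. Call the pool *quiet* if $\mathcal M$ changes by at most $\eta/6$ over every interval of length at most one.

A martingale with jumps at most $b$ and predictable variation at most $v$ deviates by $z$ with probability at most $2e^{-z^2/(2v+2bz)}$ (Freedman, 1975; Shorack and Wellner, 1986). Therefore

$$\Pr[\text{the pool is not quiet on }J]\le2(|J|+1)e^{-\eta^2n/3000}. \tag{3}$$

Put $T_0=\log(6/\eta)$. Variation of constants in Eq. 2 gives, for a pool that is quiet on $[t-T_0,t]$,

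$$
|x(t)-\mathcal E[\mu(u)](t)|\le\eta,\qquad
\mathcal E[f](t)=\frac{1}{1-e^{-T_0}}\int_0^{T_0}e^{-v}f(t-v)\,dv. \tag{4}
$$

If $|f|\le1$, then $\mathcal E[f]$ is 3-Lipschitz.

### 2.2 A uniform chain falls back to the square-root lifetime

The idea is as follows. The step input launches a front. Updates far from the front are soon forgotten, so they cannot help to measure time. Each neuron is near the front for a time $O(\log N)$. The chain therefore makes only $O(N\log N)$ useful updates, and its relative precision is limited by the inverse square root of this number.

We now prove Theorem 2. By Proposition 1, $L+\Delta\le5N$. For any fixed $\eta$ and large enough $C_0$, all layers are quiet on $[-NT_0,5N]$ except with probability $N^{-20}$.

Let $\Phi$ be a fixed smooth function, and write $\Phi_l=\Phi(x_{l-1},x_l)$. The *drift* of $\Phi_l$ is its derivative along the noiseless equations $\dot x_j=\mu(x_{j-1})-x_j$.

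**Lemma 4.** *Consider a range of layers in which all $\Phi_l\ge0$ initially. Suppose that the drift of $\Phi_l$ is at least a constant $c_0>0$ whenever $\Phi_l\le0$ and all $\Phi_j\ge-\delta$. If $\eta$ is small enough, then all $\Phi_l\ge-\delta$ for as long as the layers are quiet.*

*Proof.* Over a time $v\le1$, the change in $\Phi_l$ is $v$ times its initial drift, plus $O(v^2+\eta)$. Suppose that the bound first fails at time $t$, for $\Phi_l$. For a small constant $v$ and small $\eta$, we have $\Phi_l<0$ throughout $[t-v,t]$. In particular, this interval lies after the initial time. Then $\Phi_l(t)\ge-\delta+c_0v-O(v^2+\eta)>-\delta$, a contradiction. ∎

For example, take $\Phi_l=x_l-\theta$ with $0<\theta<m$, so that $\mu(\theta)>\theta$. The lemma gives the following *persistence property* for small $\delta$. Consecutive layers that start at or above $\theta$, and whose upstream input stays at or above $\theta$, remain at or above $\theta-\delta$.

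**The front stays narrow.** Put $V(x)=\mu(x)-x$. On $[-m,m]$ we have $VV''\le0$, with equality only at $0$ and $\pm m$, where $V'\ne0$. Hence $V'^2-VV''>0$ on this interval. For a small constant $\kappa>0$, the even function $\psi=V'+\kappa$ therefore satisfies

$$V'\psi-V\psi'>0\ \text{ on }[-m,m],\qquad \psi(m)<0. \tag{5}$$

Choose $0<\theta_0<\theta<m$ such that $\rho=\mu'(\theta_0)<1$ and $\psi(\theta)>0$. Set $\Psi(x)=x+\varepsilon\psi(x)$, which is increasing for small $\varepsilon$, and consider $\Phi_l=x_{l-1}-\Psi(x_l)$.

Suppose that $l\ge2$, $x_l=x$, $\Phi_l=0$ and $\Phi_{l-1}\ge0$. With $U(x)=\mu(\Psi(x))-x$, the drift of $\Phi_l$ is at least

$$U(\Psi(x))-\Psi'(x)U(x)=\varepsilon\,(V'\psi-V\psi')(x)+O(\varepsilon^2).$$

Fix $\varepsilon$ so small that this is positive on $[-m,m]$. By compactness, the drift stays above a positive constant when $|x_l|\le m+\delta$, $-\delta\le\Phi_l\le0$ and $\Phi_{l-1}\ge-\delta$, for small $\delta$.

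For small $\eta$, induction on $l$ in Eq. 4 gives $|x_l(0)+m|\le\delta$ and $|x_l(t)|\le m+\delta$ for all $l\ge1$. Since $\psi(m)<0$, all $\Phi_l$ are positive at time zero, and $\Phi_1$ stays positive afterwards. Lemma 4 now yields

$$x_{l-1}\ge\Psi(x_l)-\delta\qquad\text{for all }l\ge1\text{ and }0\le t\le5N.$$

We may assume that $2\delta\le\varepsilon\psi(\theta)$. The increasing map $\Psi-\delta$ then raises every point of $[-\theta,\theta]$ by at least $\delta$. With $k_0=\lceil2/\delta\rceil$, it follows that

$$x_l\ge-\theta\quad\Longrightarrow\quad x_j\ge\theta\ \text{ for all }j\le l-k_0. \tag{6}$$

Let $t_1=19\log N/(1-\rho)$ and $k=\lceil C_1\log N\rceil$, with $C_1$ large. Call layer $l$ *sheltered* if the existing $x_j$ with $|j-l|\le k$ are all at least $\theta$, or are all at most $-\theta$. Otherwise call it *exposed*.

When layer $l$ is first exposed, Eq. 6 shows that $x_j\ge\theta$ for all $j\le\max(l-k-k_0,0)$. These layers remain above $\theta-\delta$ by persistence. We may assume that $\mu(\theta-\delta)-\eta\ge\theta$. By Eq. 4, the range of layers that stay at or above $\theta$ then grows by one in each time $T_0$. Hence, on the quiet event, each layer is exposed for a total time $O(\log N)$.

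**A flip in a sheltered layer is forgotten.** Take any state in which layer $l$ is sheltered, say on the positive side. The negative side is symmetric. Flip one neuron of that layer, and run the original and the flipped copy with the same noise. Let $e_j(t)$ be the expected average of $|r_i-r_i'|$ over layer $j$. Then $e_j=0$ for $j<l$, and

$$\dot e_j=-e_j+\mathbb E|\mu(x_{j-1})-\mu(x'_{j-1})|\le g\,e_{j-1}. \tag{7}$$

Thus $e_{l+i}(t)\le2(gt)^i/i!\le N^{-20}$ for $i\ge k$ and $t\le t_1$.

The same estimate bounds the effect of freezing layer $\max(l-k,0)$ at its initial value. At any given time $t\le t_1$, freezing alters the layers $j\ge l$ with probability at most $N^{-19}$. In either frozen copy, persistence from the level $(\theta_0+\theta)/2$ keeps layers $l,\dots,l+k$ above $\theta_0$, except with probability $N^{-20}$. Above $\theta_0$, the slope of $\mu$ is at most $\rho$. For the unfrozen copies, Eq. 7 therefore improves to

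$$\dot e_j\le-e_j+\rho\,e_{j-1}+O(N^{-19}),\qquad l\le j\le l+k.$$

Induction on $j$ gives $e_j(t_1)\le2e^{-(1-\rho)t_1}+O(N^{-19})=O(N^{-19})$. So the two copies coincide at time $t_1$, except with probability $O(N^{-18})$.

**The decoder's response rises slowly.** Let $F(\tau)$ be the probability that the decoder outputs $+1$ at time $\tau$. Let $\varphi_t(r)$ be this probability given the state $r$ at time $t\in[0,\tau]$. Write $\lambda_i\le1$ for the flip rate of neuron $i$, and $\nabla_i\varphi_t$ for the change in $\varphi_t$ caused by its flip. The generator commutes with its semigroup, and $\varphi_t(r(t))$ is a martingale with values in $[0,1]$. These two facts give

$$
F'(\tau)=\mathbb E\sum_i\lambda_i\nabla_i\varphi_t\quad\text{for each }t,
\qquad
\mathbb E\int_0^\tau\sum_i\lambda_i(\nabla_i\varphi_t)^2\,dt\le1. \tag{8}
$$

Integrate the first identity over $0\le t\le\tau-t_1$, where $\tau\le 5N$. For neurons in sheltered layers, $|\nabla_i\varphi_t|=O(N^{-18})$. For the others, apply the Cauchy–Schwarz inequality with the second bound. We obtain

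$$
(\tau-t_1)F'(\tau)\le\Big(\sum_l n_l\,\mathbb E[\text{time for which }l\text{ is exposed}]\Big)^{1/2}+O(1)=O(\sqrt{N\log N}).
$$

If $L>4t_1$, integration over $\tau\in[L-\Delta,L+\Delta]$ gives $0.8\le O(\Delta\sqrt{N\log N}/L)$. If $L\le4t_1$, Proposition 1 gives $L^2\le16N\Delta^2t_1$. This proves Theorem 2. ∎

### 2.3 Noise can drive clean ticks in a feedforward network

The chain fails because most of its neurons contribute nothing to timing for most of the time. The following plan keeps a large part of the network useful at all times.

We build a small feedforward circuit that turns noise into irregular but unambiguous ticks. One such circuit drives a shift register that carries the input. The register preserves the order of the samples, although its speed fluctuates. About $L$ further circuits tick independently. In a time $L$ they produce roughly $L^2$ ticks, with fluctuations of roughly $L$, so their total count measures elapsed time up to a polylogarithmic error. The network uses this count to select the stored sample of the correct age. Finally, averaging independent copies reduces the error to $\Delta$.

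**Conventions.** Put $Q=L/\Delta$ and $\Lambda=\lceil\log Q\rceil$, and assume that $L$ is large. *Polylog* means at most a fixed power of $\Lambda$. *Negligible* means $O(Q^{-A})$ for every fixed $A$. Every pool has $\Lambda^2$ neurons, and every circuit has size polynomial in $Q$.

Fix an input and a time window of length polynomial in $Q$. Outside an event of negligible probability, all pools are quiet in this window, and every neuron updates in every interval of length $\Lambda^2$. The latter implies *finite dependence*: the state at time $t$ of a circuit of depth $D$ is determined by its inputs and noise during $[t-D\Lambda^2,t]$. All statements about trajectories below hold simultaneously throughout such a window, outside an event of negligible probability. The bounds are uniform in the input.

A *signal* is a process with values in $[-5m/4,5m/4]$. It is *high* when it is at least $3m/4$, and *low* when it is at most $-3m/4$. It may be neither. The constants $\pm m$, the processes $m\,s(t)$ and $m\,r_i(t)$, and the negative of a signal are all signals. Fix $0<h\le m/12$ with $\mu(3m/4-2h)>3m/4$, and then take $\eta$ to be a sufficiently small constant.

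**Lemma 5 (comparator).** *There are an integer constant $a\ge2$ and a chain of a constant number of pools whose output is a signal with the following property. It is high at time $t$ if the input is at least $h$ throughout $[t-a,t-1]$. It is low at time $t$ if the input is at most $-h$ there.*

*Proof.* The iterates of $\mu$ from $h$ and from $1$ converge to $m$. By Eq. 4, a chain of some constant length $l_0$ therefore outputs a signal. Its output is at least $7m/8$ at time $t$ if the input is at least $h$ on $[t-l_0T_0,t]$. By the Lipschitz bound, the output is still high at time $t+m/48$. Concatenate $\lceil48/m\rceil$ such chains. The low case is symmetric. ∎

A comparator fed with the mean of three signals is a *majority gate*, because two high inputs make the mean at least $m/12$. Fixing one input at $-m$ or $m$ gives the gates $\wedge$ and $\vee$. We say that a signal has a *pulse at $t$* if it is high on $[t-2a,t]$. We need four components, each with an integer parameter $T\ge2$.

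- **Delay.** $\mathsf D_T$ is a series of $T$ comparators. It is high (low) at $t$ if its input is high (low) throughout $[t-aT,t-T]$.

- **Hold.** $\mathsf H_T(x,y)$ is the output $z_T$ of the gates $z_j=\mathrm{maj}(x,y,z_{j-1})$, with $z_0=-m$. Suppose that $x$ and $y$ are both high on $[t-2a,t]$, and that one of them stays high until $t'\le t+T$. Then the output is high on $[t,t']$. Indeed, induction on $j\ge1$ shows that $z_j$ is high on $[t-a,\min(t+j,t')]$. The same holds with low in place of high.

- **Stretch.** $\mathsf S_T(x)=\mathsf H_T(x,m)$ is high on $[t,t+T]$ if $x$ has a pulse at $t$. It is low at $t$ if $x$ is low on $[t-aT,t]$.

- **Source.** A source of scale $T$ is the signal $m\,r_i$ of an isolated neuron, biased so that an update gives $+1$ with probability $1/T$. Consider the event that it is low from $t-4aT$ until some time in $[t,t+T]$, and is then high for a time $2a$. Positive and negative updates are independent Poisson processes with rates $1/T$ and $1-1/T$. So this event has probability at least a constant $p>0$, independent of $T$, given any history before $t-(4a+1)T$.

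Applying $\mathsf S_{2T}$ to a source of scale $T$ gives a *coin*. For any interval of length $T$, a source event of probability at least $p$ makes the coin high throughout that interval. Another such event makes it low throughout.

The main difficulty is a marginal excursion, which some gates register and others miss. The next lemma uses coins to remove such excursions. Put $\omega=\Lambda^5$.

**Lemma 6 (all-or-none filter).** *There is a feedforward circuit $\mathsf A$ of polylog size such that, for any signal $x$ produced upstream of it:*

1. *If $x$ is low on $[t-\omega,t]$, then $\mathsf A(x)$ is low at $t$.*
2. *If $x$ has a pulse at $t$, or if $\mathsf A(x)$ is not low at $t$, then $\mathsf A(x)$ has a pulse within distance $\omega$ of $t$.*

*All weights on paths from $x$ to the output are positive.*

*Proof.* Feed a signal $y$ into two chains of $l$ pools, with biases $+2h$ and $-2h$. Thus $y_0^\pm=y$, and pool $j$ receives $y_{j-1}^\pm\pm2h$. For comparison, define $z_0=y$ and $z_j=\mathcal E[\mu(z_{j-1})]$. We claim that, for $j\ge1$,

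$$y_j^-(t)-\eta\le z_j(t+v)\le y_j^+(t)+\eta\qquad\text{whenever }|v|\le(j-1)h/3. \tag{9}$$

For $j=1$ this follows from Eq. 4. In the induction step, the bias $2h$ absorbs both the error $\eta$ and a further time shift of $h/3$, because $z_j$ is 3-Lipschitz.

Choose a constant $l$ with $(l-1)h/3\ge5a$. Let $G^\pm$ be comparators with inputs $y_l^\pm\pm2h$. Applying Eq. 9 according to the sign of $z_l(t)$ gives, for every $t$,

$$G^-\text{ is low at }t,\quad\text{or}\quad G^+\text{ is high on }[t-4a,t]. \tag{10}$$

By the choice of $h$, both $G^\pm$ are high (low) at $t$ if $y$ is high (low) on $[t-b_0,t]$, where $b_0=\lceil lT_0\rceil+a$.

One *stage* takes an input $x$, sets $y=\mathsf S_{b_0+3a}(x)$, and outputs $G^-\vee(G^+\wedge\zeta)$, where $\zeta$ is its own coin. Whatever the coin does, two properties hold for an integer constant $b$. An input that is low on $[t-b,t]$ gives a low output at $t$. An input pulse at $t$ gives an output pulse in $[t,t+b]$.

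Let $\mathsf A$ consist of $k=\Lambda^2$ stages in series, with coins of scale $3kb$. Item 1 and the transmission of pulses follow at once.

Now fix an integer $t_0$, and put $J=[t_0-2kb,t_0+1]$. For each stage, designate the value *low* if its $G^-$ is low throughout $J$, and *high* otherwise. The stage *succeeds* if the source event occurs that gives its coin the designated value on $J$ and on the preceding $4a$ time units. That source is independent of $G^-$ and of all earlier stages. So some stage succeeds, except with probability $(1-p)^k$, which is negligible.

If the designated value of a successful stage is low, its output is low on $J$ apart from the first $a$ time units. The final output is then low on $[t_0,t_0+1]$. If the designated value is high, Eq. 10 produces a pulse at a time in $J$, and the later stages transmit it. Since $3kb\le\omega$, a union bound over $t_0$ completes item 2. ∎

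**Lemma 7 (ticker).** *There is an integer $d$ with $\omega\le d=O(\omega)$ such that the following holds. For every polylog integer $T\ge3d$, there is a feedforward circuit of polylog size, with no input, whose output $c$ has tick times $t_k$ satisfying*

$$T\le t_{k+1}-t_k\le T\Lambda^3.$$

*The output is low outside the bursts $[t_k,t_k+d]$, and it is high on a subinterval of length $\omega$ of each burst.*

*Proof.* Let $y$ be a source of scale $T$, and set

$$
x=\mathsf A(y),\qquad v=\mathsf D_{3\omega}(\mathsf S_{2T}(x)),\qquad
z=\mathsf S_{3a}(x)\wedge(-v),\qquad c=\mathsf S_\omega(\mathsf A(z)).
$$

The signal $v$ acts as a delayed feedforward inhibition.

If $z$ is not low at $t$, Lemma 6 gives a pulse of $x$ within distance $2\omega$ of $t$. This makes $v$ high, and hence $z$ low, on $[t+O(\omega),t+2T-O(\omega)]$. Any time at which $c$ is not low is within $O(\omega)$ of a time at which $z$ is not low. By Lemma 6, it is also within $O(\omega)$ of an interval of length $\omega$ on which $c$ is high. Thus, for a suitable $d$, any two times at which $c$ is not low are at most $d$ or at least $2T-d$ apart. They form the stated bursts.

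It remains to bound the gaps from above. Suppose that $y$ is low on $[t-4aT,t)$ and high on $[t,t+2a]$. Then $v$ is low on $[t,t+3\omega)$, and $x$ has a pulse in $[t,t+2a+\omega]$. Hence $z$ has a pulse, and a burst occurs. Each successive interval of length $(4a+3)T$ contains this source pattern with conditional probability at least $p$. The probability that $\Lambda^2$ successive intervals all miss it is negligible. ∎

We can define the ticks on every trajectory, including exceptional ones, as the times $t$ at which $c$ is not low after being low on $[t-T,t)$. They form a stationary point process, whose rate $\nu$ is at least $1/(2T\Lambda^3)$. By stationarity, the expected count is *exactly* proportional to elapsed time, however irregular the ticks are.

**Lemma 8 (counting).** *For a given ticker there is a polylog $W_0$ with the following property. For $M\le Q^2$ independent copies, and simultaneously for all intervals $J$ of length at most $M$,*

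$$\left|\frac{\text{total number of ticks in }J}{M\nu}-|J|\right|\le W_0. \tag{11}$$

*Proof.* By finite dependence, the ticks in a block $[iX,(i+1)X)$ are determined by the noise after $(i-1)X$, for some polylog integer $X$. Replace each block count by the count of a copy restarted from a fixed state at $(i-1)X$. This changes the counts only with negligible probability.

The new counts lie in $[0,X]$, and their mean is $\nu X$ up to a negligible error. They are independent across tickers and across indices $i$ of equal parity. Apply Hoeffding's inequality to each parity. Over all tickers and any run of at most $M+2$ blocks, the total deviates from its mean by more than $MX\Lambda$ with probability at most $4e^{-\Lambda^2/6}$. Take a union bound over the runs, and round $J$ inward and outward to whole blocks. This gives Eq. 11 with $W_0=2X+2X\Lambda/\nu$. ∎

### 2.4 Counting ticks cancels the accumulated jitter

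We first obtain synchronous logic from one *master* ticker $c$. Put $d'=10a^2d$, give the master the parameter $T=2ad'$, and let $P=T\Lambda^3$ be the bound on its gaps. Write $B_k=[t_k,t_k+d]$ for its bursts. The second phase

$$c'=\mathsf D_{4d}(\mathsf S_{5ad}(c))$$

is low outside the intervals $B_k'=[t_k+4d,t_k+d']$. It is high on a subinterval of length at least $3a$ of each of them.

**Latches.** Define

$$\mathrm{Latch}(x,c)=\mathsf H_{2P}\big(x\wedge c,\ x\vee(-c)\big).$$

Suppose that $x$ is high throughout $B_k$. The two arguments of $\mathsf H_{2P}$ then have a common pulse in $B_k$, and the second stays high until the next burst. So the latch is high from the end of $B_k$ to the start of $B_{k+1}$. It also stays high through $B_{k+1}$ if $x$ is high there. The low case is symmetric, and the same statements hold for $c'$ and the intervals $B_k'$.

**Registers.** A *register* is $\mathrm{Latch}(\mathrm{Latch}(x,c),c')$. If $x$ has a definite value throughout $B_k$, the register holds that value throughout $I_{k+1}$, where

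$$I_k=[t_k-3d,\,t_k+4d].$$

A gate fed by such registers therefore has a definite value throughout $B_{k+1}$, and it can feed further registers. Hence a Boolean circuit with fan-in two, size $S$ and depth $D$ can be evaluated once per tick with a latency of $O(D)$ ticks. We insert $O(SD)$ registers so that all paths have the same length. A series of registers supplies past values. Each register has polylog size, and no cycle is created.

**Samplers.** An arbitrary signal $x$ enters this logic through the *sampler*

$$\mathrm{Latch}\big(\mathsf S_{d'}(\mathsf A(x\wedge c)),\,c'\big).$$

The output of $\mathsf A$ is low outside the intervals $[t_k,t_k+3d]$. By Lemma 6, in each of them it is low throughout or has a pulse. Its stretched version is accordingly low or high throughout $B_k'$. So the sampler always delivers a definite bit on $I_{k+1}$. If $x$ is high throughout $B_k$, or low throughout $B_k$, the bit has that value.

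**Proposition 9.** *There is a polylog $W$ such that, for every $1\le\ell\le2Q$, there is a feedforward network of size $\ell\cdot\mathrm{polylog}$ with the following property. Its output is high (low) at time $t$ whenever $s$ equals $+1$ ($-1$) throughout $[t-\ell-W,t-\ell+W]$. All weights on paths from the input to the output are positive.*

*Proof.* Sample the signal $m\,s(t)$, and call the bits $\beta_k$. Take $M=\lceil\ell+W_0\rceil$ independent *reference* tickers with parameter $20aP^2$, where $W_0$ is given by Lemma 8 for this parameter. Pass each through $\mathsf S_{2P}$ and a sampler.

A stretched reference burst covers a whole master burst, so it produces at least one high sample. All its high samples are taken in an interval of length $3aP$ that contains the reference tick. *Mark* a high sample if the preceding $4aP$ samples of the same sampler are low. Successive ticks of a reference ticker are at least $20aP^2$ apart. Each reference tick therefore produces exactly one mark, within distance $3aP$ of itself.

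Let $Y_k$ be the number of marks at master tick $k$. Let $j(k)$ be the least $j$ such that

$$Y_k+Y_{k-1}+\dots+Y_{k-j+1}\ge M\nu\ell.$$

This sum lies between the numbers of reference ticks in the interval $(t_{k-j},t_k]$ shortened and lengthened by $3aP$ at both ends. Equation 11 and the bound $P$ on the master gaps give

$$|t_k-t_{k-j(k)}-\ell|\le W_0+7aP. \tag{12}$$

In particular, $j(k)\le K_1=\lceil\ell+W_0+7aP\rceil$. The network computes

$$\beta_{k-j(k)}=\bigvee_{j\le K_1}\big([\,j=j(k)\,]\wedge\beta_{k-j}\big) \tag{13}$$

and places the result in an output register.

We now count neurons. The marks and their sum $Y_k$ require a circuit of size $M\cdot\mathrm{polylog}$. Shift registers hold the last $K_1$ values of $Y_k$ and $\beta_k$. Repeated doubling computes all the partial sums in $O(\log K_1)$ rounds of at most $K_1$ additions, on integers of $O(\Lambda)$ bits. Comparisons with a fixed integer then determine $j(k)$. The total size is $\ell\cdot\mathrm{polylog}$, and the latency of the computation is polylog.

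Choose $W$ to cover this latency, the error in Eq. 12, and a few master gaps. Under the hypothesis on $s$, the output bits just before and just after $t$ both have the required value. The output register keeps that value between them. Finally, the input passes only through a sampler, registers, and the gates of Eq. 13, always with positive weights. ∎

The same reference tickers serve all the stored samples at once. This is why the size is nearly linear in $\ell$.

### 2.5 Averaging independent lines gives nearly optimal precision

The remaining timing error can be reduced by averaging, provided that the mean response to one switch does not depend on the rest of the sequence. This needs proof, because other stored bits can slightly alter the analog level of a high signal and so shift its timing. We remove this influence first.

Let $\mathsf R$ be a chain of $\Lambda^2$ pools, each receiving the average of the preceding one. Suppose that its input is high throughout $[t-\Lambda^4,t]$. We claim that its output at $t$ is high and is determined by the noise of $\mathsf R$ alone.

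By finite dependence and monotonicity, the state of the last pool lies between the states produced by the constant inputs $3m/4$ and $5m/4$. In these two stationary copies the output is high. All pools beyond a constant depth also exceed the level $\theta_0$ of Section 2.2. The expected difference between the copies therefore satisfies $e_{j+1}\le\rho e_j+\text{negligible}$, and it is negligible in the last pool. The expected number of updates in the window at which the two last pools disagree is then negligible as well. This proves the claim, and the low case is symmetric.

Let $o$ be the output of Proposition 9. A *line of nominal delay $\ell$* is that network followed by

$$y=\mathsf R(\mathsf R(o)\wedge c).$$

**Lemma 10.** *For a larger polylog $W$, independent of $\ell$, two inputs that agree on $[t-\ell-W,t-\ell+W]$ give exactly the same $y(t)$ when run with the same noise.*

*Proof.* The master ticks and the indices $j(k)$ do not depend on the input. By finite dependence, $\beta_k$ depends on the input only within a polylog distance of $t_k$. For large enough $W$, the register $o$ therefore holds the same bit on $I_k$ in both runs, for every $k$ with $|t_k-t|\le2P$.

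By the claim, $\mathsf R(o)$ is identical in the two runs on $[t_k-2d,t_k+4d]$. By finite dependence, the following $\wedge$ gate is identical on $[t_k-d,t_k+4d]$. That gate is low in both runs outside the intervals $[t_k,t_k+2d]$. On $[t-\Lambda^4,t]$, it is thus identical in the two runs or low in both. In either case the final chain has the same output. ∎

We can now prove Theorem 3. Write $y_s$ for the output of a line under the input $s$, and define

$$F_\ell[s](t)=\mathbb E\,y_s(t)-\mathbb E\,y_{-s}(t).$$

This is the mean summed output of a *pair* of independent lines. The second line receives $-s$, and the weights into its last pool are negated. The map $F_\ell$ is odd, is nondecreasing in $s$, and commutes with time shifts. By Lemma 10, $F_\ell[s](t)$ depends only on the input in $[t-\ell-W,t-\ell+W]$, up to a negligible error.

For the constant input $+1$, it equals a constant $\gamma_\ell\ge m/(2P)$. Indeed, $y_{+1}\ge y_{-1}$, the signal $y_{-1}$ is always low, and $y_{+1}$ is high for at least one time unit in every interval of length $2P$.

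Let $f_\ell(t)$ be $F_\ell[s](t)/\gamma_\ell$ for the step input. It is continuous and takes values in $[-1,1]$. It is nondecreasing, because an earlier step is a larger input. Up to negligible errors, it equals $-1$ for $t\le\ell-W$ and $+1$ for $t\ge\ell+W$.

Take $\ell=L+3W$. Divide $[\ell-W,\ell+W]$ into at most $3W/\Delta$ intervals of length at most $\Delta$. On one of them, $f_\ell$ rises by at least $2\epsilon$, where $\epsilon=\Delta/(4W)$. Let $L'$ be a point of that interval at which half of the rise has occurred, and put $\lambda=f_\ell(L')$. Then

$$f_\ell(L'-\Delta)\le\lambda-\epsilon,\qquad f_\ell(L'+\Delta)\ge\lambda+\epsilon,\qquad|\lambda|\le1-\epsilon.$$

We cancel the offset $\lambda$ with lines of nominal delay $L$, which have already switched by this time. Define

$$\Theta[s]=F_\ell[s]/\gamma_\ell-\lambda F_L[s]/\gamma_L.$$

For the step input, the following hold up to negligible errors.

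- If $t\le L+2W$, then $\Theta\le-1+|\lambda|\le-\epsilon$.
- If $t\ge L+2W$, then $\Theta=f_\ell-\lambda$. This is at most $-\epsilon$ for $t\le L'-\Delta$, and at least $\epsilon$ for $t\ge L'+\Delta$.

Now let $s$ be any input whose switches are at least $6W$ apart. Up to a negligible error, $\Theta[s](t)$ depends only on the window $[t-L-4W,t-L+W]$. This window contains $t-L'$ and at most one switch. On it, $s$ agrees with a shifted step or its negative. Therefore

$$s(t-L')\,\Theta[s](t)\ge\epsilon/2 \tag{14}$$

whenever $t-L'$ is at distance at least $\Delta$ from all switches.

Finally, put $Z=P\Lambda^2/\epsilon^2$. Take $\lceil Z/\gamma_\ell\rceil$ independent pairs of nominal delay $\ell$, fed with $s$. Add $\lceil Z|\lambda|/\gamma_L\rceil$ independent pairs of nominal delay $L$, fed with $-\operatorname{sgn}(\lambda)\,s$. Let $O$ be the union of the last pools of all these lines.

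The sum of the pool averages has mean $Z\,\Theta[s](t)+O(1)$, and it consists of $O(ZP)$ independent terms in $[-1,1]$. By Eq. 14 and Hoeffding's inequality, it fails to have the sign $s(t-L')$ with probability at most

$$e^{-\Omega(Z\epsilon^2/P)}=e^{-\Omega(\Lambda^2)}\le Q^{-10}.$$

There are $\Delta^{-2}\cdot\mathrm{polylog}$ lines, each with $L\cdot\mathrm{polylog}$ neurons, and $L+2W\le L'\le L+4W$. This proves Theorem 3. ∎

## 3 Discussion

I have examined which parts of the nearly extensive memory of Toyoizumi (2012) survive when binary neurons update at independent Poisson times. The wide uniform chain still corrects amplitude errors, but at a fixed temporal resolution its lifetime is $O(\sqrt{N\log N})$. A different feedforward network restores a nearly extensive lifetime for inputs with well-separated switches. Up to polylogarithmic factors, the chain needs at least $(L/\Delta)^2$ neurons, while the best network needs $L/\Delta^2$, with or without feedback.

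The upper bounds belong to the family of kinetic and clock uncertainty relations, which limit precision by the number of transitions (Di Terlizzi and Baiesi, 2019; Prech et al., 2024). Those relations alone do not give Theorem 2, because a noisy chain makes order $NL$ transitions. The additional step is to show that all but $O(N\log N)$ of them are useless to every decoder. Estimating time by counting events is also standard (Prech et al., 2024), as is combining independent clocks (Robu et al., 2019). What Theorem 3 adds is that an acyclic network of noisy neurons can generate the events, count them, and apply the correction at nearly optimal total cost.

Several components come from circuit theory. Restoration by majority goes back to von Neumann (1956), and the pools use the error correction of Toyoizumi (2012). The hold circuit is an unrolled Muller C-element. Two-phase latches, pipelining and cascaded synchronizers are standard techniques. Deterministic continuous circuits cannot remove all marginal pulses in bounded time (Marino, 1981; Függer et al., 2013). Lemma 6 avoids this obstruction by using noise and accepting a negligible failure probability. Networks without a global clock have also been studied for the replay of stored sequences (Aguettaz and Loeliger, 2024; Gökmen et al., 2026). Those networks are recurrent, and their sequences are written into the weights.

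The construction settles a scaling exponent and is not proposed as a model of a brain circuit. I have not optimized $q$, and the estimates above give a value over one hundred. The construction also relies on independent update times, since a common change in all rates would be invisible to the network. The theorems do not cover integrate-and-fire neurons. It remains open whether the separation between switches can be reduced to a constant, whether inhibition is needed, and whether the absence of feedback necessarily costs a logarithmic factor.

## References

Aguettaz, H., and Loeliger, H.-A. (2024). Continuous-time neural networks can stably memorize random spike trains. arXiv:2408.01166.

Aldous, D., and Shepp, L. (1987). The least variable phase type distribution is Erlang. *Stochastic Models*, 3, 467–473.

Di Terlizzi, I., and Baiesi, M. (2019). Kinetic uncertainty relation. *J. Phys. A*, 52, 02LT03.

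Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.*, 3, 100–118.

Függer, M., Nowak, T., and Schmid, U. (2013). Unfaithful glitch propagation in existing binary circuit models. arXiv:1311.1423.

Ganguli, S., Huh, D., and Sompolinsky, H. (2008). Memory traces in dynamical systems. *PNAS*, 105, 18970–18975.

Ginzburg, I., and Sompolinsky, H. (1994). Theory of correlations in stochastic neural networks. *Phys. Rev. E*, 50, 3171–3191.

Gökmen, D. E., Fruchart, M., Zendrikov, D., Indiveri, G., Biroli, G., and Vitelli, V. (2026). Inertial asynchronous computation. arXiv:2607.21965.

Hernández, J. S., Nieto, C., Pedraza, J. M., and Singh, A. (2025). Intrinsic limits of timekeeping precision in gene activation cascades. arXiv:2512.20933.

Marino, L. R. (1981). General theory of metastable operation. *IEEE Trans. Computers*, C-30, 107–115.

Obeid, D., Zavatone-Veth, J. A., and Pehlevan, C. (2020). Statistical structure of the trial-to-trial timing variability in synfire chains. *Phys. Rev. E*, 102, 052406.

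Prech, K., Landi, G. T., Meier, F., Nurgalieva, N., Potts, P. P., Silva, R., and Mitchison, M. T. (2024). Optimal time estimation and the clock uncertainty relation for stochastic processes. arXiv:2406.19450.

Robu, A. D., Salge, C., Nehaniv, C. L., and Polani, D. (2019). Measuring time with minimal clocks. arXiv:1906.07564.

Shorack, G. R., and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*, Appendix B. Wiley.

Toyoizumi, T. (2012). Nearly extensive sequential memory lifetime achieved by coupled nonlinear neurons. *Neural Computation*, 24, 2678–2699. arXiv:1203.3073.

von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 43–98. Princeton University Press.

White, O. L., Lee, D. D., and Sompolinsky, H. (2004). Short-term memory in orthogonal neural networks. *Phys. Rev. Lett.*, 92, 148102.
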